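# Sorting Networks with Imprecise Comparators: Depth against Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that each comparator of a sorting network may err whenever its two inputs differ by at most 1. How large an inversion can remain in the output? For $N$ inputs and every depth $D$ from $C\log N$ to any fixed power of $\log N$, we show that the best network has error $\Theta(\log N/\log(D/\log N))$. Thus every network of logarithmic depth accumulates error in proportion to its depth, while deeper networks can be more accurate than a knockout tournament. Random wiring reduces the error to $O(\log\log N)$. For ranking by perfect matchings, it follows that the factor $\log^3N$ in the bound of El Ferchichi, Lerasle and Perchet is optimal among black-box uses of deterministic networks, and that a random network lowers it to $\log^{2+o(1)}N$.

## 1. Introduction

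**Background and motivation:** El Ferchichi, Lerasle and Perchet (2024) rank $N$ players from noisy games when every round must be a perfect matching. They run the AKS network (Ajtai et al., 1983) and decide each comparator by a majority vote. A vote is reliable only when the two players differ by more than some tolerance, and their analysis loses one tolerance per layer. Reaching accuracy $\varepsilon$ with confidence $1-\delta$ therefore requires a tolerance of order $\varepsilon/\log N$, and takes $O(\varepsilon^{-2}\log^3N\log(N/\delta))$ rounds.

Two of the three factors $\log N$ pay for the accumulation of errors. This raises a question about sorting networks themselves: **must the errors accumulate, or can a network be wired to correct them?** A network keeps no scores and remembers nothing except the current positions. Any comparator added to repair a mistake can also make a new one.

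**Model and notations:** There are $N$ players on positions $1,\dots,N$, and player $u$ has a real value $x_u$. A *gate* is an ordered pair of positions. Their occupants play a game, after which the loser takes the first position and the winner the second. A *network* of depth $D$ is a sequence of $D$ layers of disjoint gates. Fixed permutations of the positions between layers are free. We write $\log$ for $\log_2$.

An execution is *admissible* if every game satisfies
$$x_{\rm loser}\le x_{\rm winner}+1 .$$
If $y_p$ denotes the final value at position $p$, the *error* of the execution is $\max_{p\le q}(y_p-y_q)$. The error of a network is the supremum over all inputs and admissible executions. By rescaling the input, a network with finite error sorts when its gates are exact.

For a *random network*, the input is fixed first. An adversary then chooses admissible outcomes layer by layer, knowing the current and earlier layers but not the later ones.

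**Example.** In a knockout tournament on $2^d$ players, the champion can be $d$ below the best player: along a chain of $d$ games, each player is eliminated by someone whose value is smaller by 1. Bubble sort has error $N-1$ (Ajtai et al., 2015).

**Problem statement and objectives:** Determine $E^*(N,D)$, the smallest error of a network of depth at most $D$, and decide whether randomness helps.

**Main Results.** First, Theorem 3.3 gives
$$E^*(N,D)=\Theta\!\left(\frac{\log N}{\log(D/\log N)}\right)\qquad\text{for }\ C\log N\le D\le\log^aN,$$
where $C$ is an absolute constant and $a>1$ is any fixed exponent. The lower bound holds even for selecting an approximate maximum. It has an exact form: error $k$ requires $\sum_{i\le k}\binom Di\ge N$.

Second, Theorem 2.7 gives a random network of depth $O(\log^2N\log\log(N/\delta))$ whose error is $O(\log\log(N/\delta))$ with probability $1-\delta$.

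Third, these bounds have consequences for ranking. No deterministic network, with any allocation of tolerances to its gates, improves on $\log^3N$ in the black-box reduction (Corollary 3.2). The random network does (Corollary 2.8).

### 1.1. Related works

**Imprecise comparisons.** The comparator model is due to Ajtai, Feldman, Hassidim and Nelson (2015). They sort with the optimal deterministic error 2 using $O(N^{3/2})$ comparisons, and with error $\log\log N$ using $O(N\log^2N)$. Acharya et al. (2018) and Trevisan (2023) give randomized algorithms with constant error. These algorithms are adaptive and are not restricted to one game per player per round.

**Networks with imprecise gates.** The bound $O(D)$ on the error of a sorting network is Lemma C.3 of El Ferchichi et al. (2024). Trevisan (2023) derives parallel algorithms from networks whose gates sort many items at once, and Section 3.1 uses the same substitution idea. To our knowledge, $O(\log N)$ was the smallest error known for a network of any depth, deterministic or random. The tournament formulation of Ajtai et al. (2015) readily gives the lower bound $\log N/\log(D+1)$, which is $o(\log N)$ at logarithmic depth.

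**Fault-tolerant networks.** Yao and Yao (1985) and Assaf and Upfal (1991) allow a bounded number of faulty gates, or independent random faults. Here every gate may fail, but only on close values.

### 1.2. Organization of the paper

Section 2 constructs the networks and applies them to ranking. Section 3 proves the lower bound and assembles the trade-off. Three auxiliary proofs are in Appendix A.

## 2. Networks with small error

We may assume that $N$ is a power of two. Otherwise, add dummy players whose values exceed all the real ones, and differ from each other, by more than 1. Their trajectories are determined by the wiring, so they can be deleted from the network.

### 2.1. Errors add at most linearly

We will use the known accumulation bound in the following form. A *sorter* is a module that sorts a group of positions. An exact gate is a sorter on two positions.

**Lemma 2.1.** *Consider $t$ layers of disjoint sorters. Replacing each sorter by a network of error at most $E$ changes each output value by at most $tE$. In particular, if the original layers sort, the resulting network has error at most $2tE$.*

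*Proof.* If a vector $y$ has error at most $E$, then $y_1,\dots,y_p\le y_p+E$ and $y_p,y_{p+1},\dots\ge y_p-E$. So $y_p$ is within $E$ of the $p$-th smallest entry. Sorting is 1-Lipschitz in the supremum norm, and the claim follows by induction on $t$. □

Thus the AKS network on $m$ positions has both depth and error $O(\log m)$.

### 2.2. Coarse sorting is enough

Call an execution on $m$ positions *$E$-coarse* if
$$y_p\le y_q+E\qquad\text{whenever } q-p\ge m/16 .$$
Suppose that we have a network COARSE$(m)$ for each power of two $m\le N$. Algorithm 1 builds a sorting network from them. The shrinking central window is a familiar device in selection networks (see Pippenger, 1991). What matters here is that the errors of successive calls do not add up.

> **Algorithm 1**
>
> HALVE$(m)$: apply COARSE$(m)$. If $m>16$, apply HALVE$(m/2)$ to the middle half of the positions.
>
> SORT$(m)$: if $m>1$, apply HALVE$(m)$, then apply SORT$(m/2)$ to the lower and upper halves in parallel.

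**Lemma 2.2.** *If each COARSE$(m)$ has depth at most $T$, then SORT$(N)$ has depth at most $T\log^2N$. An execution in which all calls to COARSE are $E$-coarse has error at most $2E$.*

*Proof.* The depth bound is immediate. Any two players are separated by some call to HALVE made by SORT. It therefore suffices to show that $x_v\le x_u+2E$ when such a call leaves $v$ in the lower half and $u$ in the upper half.

Within this call, consider the last application of COARSE that involves both players, and let $m$ be its size. If $m\le16$, then $x_v\le x_u+E$. Otherwise, one of the two is left in an outer quarter. By symmetry, assume that $u$ is in the top quarter. All positions up to $3m/4-m/16$ then hold values at most $x_u+E$. This settles the case where $v$ is in the bottom quarter.

In the remaining case, $v$ enters the next application, of size $m'=m/2$. At most $m'/8$ of its players have value above $x_u+E$. After it, some player of value at most $x_u+E$ therefore occupies a position at least $7m'/8$. All positions up to $13m'/16$ thus hold values at most $x_u+2E$. They include the position of $v$, because players in the top quarter stay in the upper half. □

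### 2.3. Coarse sorting

#### 2.3.1. Construction

The construction has two parameters $K$ and $L$. They are powers of two with
$$1024\le L\le\sqrt K,\qquad K\ge K_0,$$
where $K_0$ is a sufficiently large absolute constant. The depth will be $O(KL)$, and the aim is error $O(K)$.

For $m\le2^K$, COARSE$(m)$ is the AKS network, which has depth and error $O(K)$. For $m>2^K$, it consists of a preliminary network followed by a *ladder*. The preliminary network places almost all players correctly.

**Lemma 2.3.** *There is a network of depth $D_0=O(K)$ with the following property. In every admissible execution and for every $\theta$, if exactly $h$ players have value at most $\theta$, then at most $2^{-K/3}m$ positions beyond $h$ end with a value at most $\theta-D_0$. The mirror statement, with values negated and positions reversed, also holds.*

The ladder splits the positions into $P=KL$ *divisions*, each of $b=m/P$ consecutive positions. In every round, each division plays a perfect matching. Winners move up one division and losers move down one, except that the winners of division $P$ and the losers of division 1 stay. Each division again receives $b$ players. The destination of each gate's winner and loser is fixed by a rule depending only on that round's matchings.

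An *epoch* is a sequence of $L$ rounds, and the ladder consists of $4K$ epochs. For a set $Z$ of players, let $G(Z)$ count the games of an epoch played between two members of $Z$. Put
$$z_0=\frac{b}{44\,P\,4^L}.$$
An epoch is *sparse* if, whatever the outcomes of its games, $G(Z)\le2|Z|$ for every $Z$ with $|Z|\le z_0$.

**Lemma 2.4.** *Sparse epochs exist. Moreover, fix a set $Z$ of $z\le z_0$ players and a number $\Lambda>0$, and draw a sparse epoch uniformly at random. If the outcomes in each round do not depend on later rounds, then*
$$G(Z)\le\max\{11Lz^2/b,\ \Lambda\} \tag{1}$$
*with probability at least $1-\frac32\,2^{-\Lambda}$.*

All epochs of the ladder are sparse. In the deterministic network they are fixed arbitrarily. In the random network they are independent and uniform.

#### 2.3.2. Misplaced players remain rare

Fix $\theta$, and let $h$ be the number of players with value at most $\theta$. Set
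$$H=\lceil h/b\rceil,\qquad d_0=H+P/128,\qquad \theta'=\theta-D_0-K .$$

**Lemma 2.5.** *At every time during the ladder, at most $z_0$ players of value at most $\theta'$ lie in divisions $d_0$ and above.*

*Proof.* Let $\beta=2^{-10}$ and $\alpha=\beta/L$, so that $\alpha P=\beta K$. Give player $u$ the weight $w_u=\exp(-\beta(x_u-\theta')_+)$. Writing $d_u$ for its current division, define
$$\Phi=\sum_u w_u\,e^{\alpha(d_u-H)} .$$

At the start of the ladder, a player contributes at most 1 if $d_u\le H$ or $x_u>\theta-D_0$. By Lemma 2.3 there are at most $2^{-K/3}m$ other players, and each contributes at most $e^{\beta K}$. Hence $\Phi\le2m$.

Consider a game in a division other than the first. By admissibility, the winner's weight is at most $e^\beta$ times the loser's. Their joint contribution is therefore multiplied by at most
$$\frac{e^{\alpha+\beta}+e^{-\alpha}}{e^\beta+1}=\frac{\cosh(\alpha+\beta/2)}{\cosh(\beta/2)}\le e^{(\alpha^2+\alpha\beta)/2}\le e^{\alpha\beta},$$
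where we used $(\ln\cosh)'(t)\le t$ for $t\ge0$. The players of the first division contribute at most $be^{2\alpha}$ in total after the round. Throughout the $4P$ rounds, it follows that
$$\Phi\le e^{4\alpha\beta P}\,(2m+4Pbe^{2\alpha})\le7m\,e^{4\beta^2K}.$$

Each player counted in the statement contributes at least $e^{\beta K/128}$. There are thus at most $7m\exp(-2^{-18}K)$ of them. Since $z_0\ge m/(44K^34^{\sqrt K})$, this is at most $z_0$ for $K\ge K_0$. □

#### 2.3.3. From few misplaced players to none

To stay high on the ladder, a weak player must keep winning, and it can only beat players who are nearly as weak. Sparsity limits the supply of such games. The following lemma gives up one unit of value per epoch, rather than one per round.

For $i\ge0$ and $0\le j\le4K$, let $Z_j(i)$ be the set of players with value at most $\theta'-j$ that lie in divisions $d_0+iL/2$ and above after $j$ epochs. By Lemma 2.5, each such set has at most $z_0$ members. Write $G_j$ for the count $G$ in epoch $j$.

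**Lemma 2.6.** *For $i\ge2$ and $j\ge1$,*
$$|Z_j(i)|\le|Z_{j-1}(i+1)|+\frac4L\,G_j\big(Z_{j-1}(i-2)\big).$$

*Proof.* Let $u\in Z_j(i)$ finish the epoch in division $d$. During the epoch it stays in divisions at least $d-L\ge d_0\ge2$, so each loss moves it down. If it wins fewer than $L/4$ games, it started above division $d+L/2$, and so belongs to $Z_{j-1}(i+1)$.

Otherwise $u$ wins at least $L/4$ games. Each opponent it beats has value at most $\theta'-j+1$. If they meet in round $t$ of the epoch, they do so in a division at least $d-(L-t+1)$, so the opponent started in a division at least $d-L$. Both players therefore belong to $Z_{j-1}(i-2)$. Each game inside this set has only one winner, which gives the bound. □

**Theorem 2.7.** *Let $N\ge4$.*

*(a) There is a network of depth $O(\log^4N)$ and error $O(\log N/\log\log N)$.*

*(b) For $\delta\in(0,1)$ and $\ell=\log\log(N/\delta)$, there is a random network of depth $O(\ell\log^2N)$ that has error $O(\ell)$ with probability at least $1-\delta$, for every input and adversary.*

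*Proof.* Consider a call to COARSE$(m)$ with $m>2^K$, and a threshold $\theta$. For each integer $s$, define
$$f(s)=\max\{|Z_j(i)|:\ 2i+j-4K\ge s\}.$$
The function $f$ is nonincreasing and bounded by $z_0$. Since $Z_j(i)$ is empty for $i\ge2K$, we have $f(s)=0$ for $s\ge4K$.

*Step 1: it suffices to show $f(K/32)=0$.* In that case $Z_{4K}(K/64)$ is empty. Put $E_0=D_0+5K$. Every player of value at most $\theta-E_0$ then finishes below division $H+P/64$, and hence at a position less than $h+m/64$.

Apply this with $\theta=y_q+E_0$. More than $q-m/64$ players have value at most $y_q+E_0$. By the mirror argument, more than $m+1-p-m/64$ players have value at least $y_p-E_0$. When $q-p\ge m/16$ these two sets intersect, so $y_p\le y_q+2E_0$.

The call is thus $2E_0$-coarse. Only the $m$ thresholds $x_u+E_0$, and their $m$ mirror counterparts, were needed. If this holds for every call, Lemma 2.2 gives error $O(K)$ at depth $O(KL\log^2N)$.

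*Step 2: geometric decay.* For $s\ge3$, any nonempty set in the definition of $f(s)$ has $i\ge2$ and $j\ge1$. Lemma 2.6 and sparsity give
$$f(s)\le f(s+1)+\frac8L\,f(s-5). \tag{2}$$
Let $\rho=(L/32)^{1/5}\ge2$, fix $s_0\ge0$, and put $Q=\max_{s\ge s_0}\rho^sf(s)$. If the maximum is attained at some $s\ge s_0+5$, then (2) gives $Q\le Q/2+Q/4$, so $Q=0$. In every case,
$$f(s)\le f(s_0)\,\rho^{\,s_0+4-s}\qquad(s\ge s_0). \tag{3}$$

*Step 3: proof of (a).* Let $K$ be the least power of two above $\max\{K_0,\ C\log N/\log\log N\}$, and let $L$ be the largest power of two not exceeding $\sqrt K$. For a large enough constant $C$, inequality (3) gives
$$f(K/32)\le N\rho^{\,4-K/32}<1 .$$

*Step 4: proof of (b).* Take $L=1024$ and $\Lambda=\log(48N^4/\delta)$. Let $K$ be the least power of two above $\max\{K_0,C\ell\}$.

Each set $Z_{j-1}(i)$ is determined before epoch $j$ is revealed. After conditioning on all other epochs and on the adversary's randomness, we may therefore apply Lemma 2.4 to it. A call of size $m$ involves $2m$ thresholds and at most $8K^2$ relevant sets for each. The sizes of all calls sum to at most $2N\log N$, and $K<\log N$ if any ladder is used. So (1) holds for all these sets, except with probability at most
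$$48N\log^3N\cdot2^{-\Lambda}\le\delta .$$

On this event, Lemma 2.6 gives $f(s)\le f(s+1)+\max\{44f(s-5)^2/b,\Lambda\}$ for $s\ge3$. Summing from $s$ to $4K-1$ and using monotonicity,
$$f(s)\le4K\max\{44f(s-5)^2/b,\ \Lambda\}.$$

Put $g_r=176Kf(5r)/b$. Then $g_0\le1/2$, because $f\le z_0$. As long as $f(5r)>4K\Lambda$, we have $g_r\le g_{r-1}^2$, and hence $g_r\le2^{-2^r}$. At $r=\lceil\log\log N\rceil$ this would force $f(5r)<1$. Therefore $f(5r)\le4K\Lambda$ for this $r$. Finally, (3) with $s_0=5r$ gives
$$f(K/32)\le4K\Lambda\,2^{\,5r+4-K/32}<1$$
when $C$ is large enough. □

### 2.4. PAC ranking

In the model of El Ferchichi et al., $N$ is even, games are independent, and $u$ beats $v$ with probability $\frac12+\varepsilon(u,v)$. There is a true ranking, with $\varepsilon(u,v)\ge0$ when $u$ is better than $v$. Whenever $u$ is better than $v$ and $v$ is better than $w$, strong stochastic transitivity (SST) and the stochastic triangle inequality (STI) require
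$$\max\{\varepsilon(u,v),\varepsilon(v,w)\}\le\varepsilon(u,w)\le\varepsilon(u,v)+\varepsilon(v,w).$$
A ranking is *$\varepsilon$-correct* if $\varepsilon(v,u)\le\varepsilon$ whenever it places $v$ below $u$.

**Corollary 2.8.** *Under SST and STI, a random network with gates decided by majority votes returns an $\varepsilon$-correct ranking with probability at least $1-\delta$ in*
$$O\!\left(\varepsilon^{-2}\log^2N\,\big(\log\log(N/\delta)\big)^3\log(N/\delta)\right)$$
*rounds of perfect matchings.*

The entire bracket is drawn before the first game. The proof is in Appendix A.3.

## 3. Lower bound

We now allow each gate $g$ its own tolerance $\tau_g>0$. Admissibility at $g$ then means $x_{\rm loser}\le x_{\rm winner}+\tau_g$. A *trajectory* is a sequence of gates along a directed path from an input to an output.

**Theorem 3.1.** *Suppose that, in every admissible execution, the player finishing at position $N$ is within $A$ of the maximum value. Then for every $\lambda>0$,*
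$$N\le e^{\lambda A}\max_{\text{trajectories }\pi}\ \prod_{g\in\pi}\big(1+e^{-\lambda\tau_g}\big). \tag{4}$$
*If all tolerances equal 1 and the depth is $D$, then also*
$$N\le\sum_{0\le i\le A}\binom Di . \tag{5}$$

The knockout tournament attains equality in (5).

*Proof.* View the network as an acyclic graph whose arcs are wire segments. Each gate has two entering arcs, and two leaving arcs: a winner arc and a loser arc. An input together with an execution is the same thing as a partition of the arcs into $N$ input-to-output paths, with a value for each path.

*Construction.* We choose the paths one at a time, and call an arc *free* until it is used. Every gate always has as many free entering arcs as free leaving arcs. Any free arc can therefore be extended in both directions to a complete free path.

Maintain a list of *requests* $(e,v)$, each consisting of an arc and a value. The initial request is for the output arc at position $N$, with value 0. Repeatedly remove a request of smallest value. If its arc $e$ is already used, discard it. Otherwise create a path of value $v$ through $e$, as follows.

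1. Extend $e$ backwards along arbitrary free arcs.
2. Extend $e$ forwards along free arcs, taking the loser arc whenever it is free.
3. For each gate $g$ before $e$ that this path leaves by its winner arc, add a request for the loser arc of $g$ with value $v+\tau_g$.

Paths are created in nondecreasing order of value. When the list is empty, split any remaining arcs into paths. Give these leftover paths a common value greater than $A$ and greater than all the previous values.

*Admissibility.* Consider the path that wins at a gate $g$. If it is a leftover path, there is nothing to check. Otherwise, suppose it was created for $(e,v)$.

- If $g$ comes after $e$, its loser arc was already used, by a path of value at most $v$.
- If $g$ comes before $e$, its loser arc was requested with value $v+\tau_g$. Once that request has been processed, the arc belongs to a path of value at most $v+\tau_g$.

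The execution is thus admissible, and its champion has value 0. By hypothesis there are no leftover paths, and all values are at most $A$.

*Counting.* Make each path a child of the path whose request created it. This gives a rooted tree on $N$ paths. A child requested at $g$ passes through $g$, and makes its own requests only at gates strictly before $g$.

With unit tolerances, a path of value $i$ is reached from the root through $i$ requests at strictly decreasing layers. A path meets at most one gate per layer, so this set of $i$ layers identifies it. This proves (5).

For (4), put $q_g=e^{-\lambda\tau_g}$. Let $\Pi(g)$ be the largest product of the factors $1+q_{g'}$ along a directed path of gates ending with $g$, and put $\Pi^-(g)=\Pi(g)/(1+q_g)$. Then $\Pi^-(g)\ge1$, and $\Pi^-(g)\ge\Pi(g')$ whenever $g'$ strictly precedes $g$ on a directed path.

For a path of value $v$, let $W$ be the sum of $e^{-\lambda(v'-v)}$ over the values $v'$ of the paths in its subtree, itself included. Suppose its children were requested at $g_1,\dots,g_r$, in this order along the path. If $r=0$, then $W=1$. Otherwise we claim that $W\le\Pi(g_r)$.

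By induction from the leaves, the $i$-th child has $W_i\le\Pi^-(g_i)$. Put $S_0=1$ and $S_i=S_{i-1}+q_{g_i}W_i$, so that $W=S_r$. Successively, $S_{i-1}\le\Pi^-(g_i)$ and hence $S_i\le\Pi(g_i)$. This proves the claim. At the root, $W\ge Ne^{-\lambda A}$, which gives (4). □

**Corollary 3.2.** *Under the hypothesis of Theorem 3.1, with $N\ge2$, some trajectory $\pi$ satisfies*
$$\sum_{g\in\pi}\tau_g^{-2}\ge\frac{\ln^3N}{8A^2}.$$

*Proof.* Take $\lambda=\ln N/(2A)$ in (4). Some trajectory has $\sum_{g\in\pi}e^{-\lambda\tau_g}\ge\frac12\ln N$. Now use $e^{-t}\le t^{-2}$. □

The vote used by El Ferchichi et al. takes $\Theta(\tau^{-2}\log(1/\delta'))$ games for tolerance $\tau$ and failure probability $\delta'\le1/2$. Votes along a trajectory must take place one after another. Also, any real values define a model satisfying SST and STI, by truncating $x_u-x_v$ to $[-\frac12,\frac12]$.

Consequently, for $\varepsilon<1/2$, a deterministic network whose $\varepsilon$-correctness follows from these tolerance guarantees alone needs
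$$\Omega\big(\varepsilon^{-2}\log^3N\,\log(1/\delta')\big)$$
rounds. This bound concerns the black-box reduction. It does not cover arguments that use the distribution of votes between close players.

### 3.1. Wrapping up and optimality

**Theorem 3.3.** *There are absolute constants $c,C>0$ such that, for all $N\ge C$ and $D\ge C\log N$,*
$$\frac{c\log N}{\log(D/\log N)}\ \le\ E^*(N,D)\ \le\ \frac{C\log N}{\log\min\{D/\log N,\ \log N\}} .$$
*For $D\le\log^aN$, the two sides agree up to a factor depending only on $a$.*

*Proof.* A network of error $A$ satisfies the hypothesis of Theorem 3.1, so $\ln N\le\lambda A+De^{-\lambda}$. Choosing $\lambda=\ln(2D/\ln N)$ gives
$$A\ge\frac{\ln N}{2\ln(2D/\ln N)}.$$

For the upper bound, we use the following theorem of Chvátal (1992). For all $N\ge M$, there is a sorting network on $N$ positions made of $M$-input sorters, with at most $(48+o(1))\log_MN+115$ layers, where $o(1)\to0$ as $M\to\infty$.

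Take $M=2^\mu$, where
$$\mu=\big\lfloor\min\{c'(D/\log N)^{1/3},\ \log N\}\big\rfloor$$
and $c'$ is a small constant. For large $C$, the theorem gives $O(\log N/\mu)$ layers. Replace each sorter by the network of Theorem 2.7(a), which has depth $O(\mu^4)$ and error $O(\mu/\log\mu)$. The total depth is $O(\mu^3\log N)$, which is at most $D$ by the choice of $c'$. By Lemma 2.1, the error is $O(\log N/\log\mu)$. □

The network of Theorem 2.7(a) is also optimal, up to a constant factor, among all deterministic *adaptive* algorithms that use polylogarithmically many matchings. To see this, follow Ajtai et al. (2015). Run such an algorithm for $D$ rounds with arbitrary outcomes, and draw an arc from each winner to the corresponding loser. Let a player's value be its distance from the champion, with a large common value for unreachable players. The execution is admissible, so error $A$ requires $N\le(D+1)^A$.

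## 4. Conclusion and future work

We have determined the optimal error of deterministic sorting networks throughout the polylogarithmic range of depths, and shown that random wiring reduces it exponentially. The constructions are not explicit, and their constants are very large.

Two questions remain. Beyond polylogarithmic depth our bounds do not match, and we do not know whether deterministic networks of unrestricted size can have bounded error. For random networks, we claim optimality for neither the error nor the depth in Theorem 2.7(b).

## A. Omitted proofs

### A.1. Proof of Lemma 2.3

This is a simple version of the sort-and-scramble module in Chvátal (1992). Let $M=2^K$ and $n=m/M$. Sort $n$ groups of $M$ positions with AKS networks. Apply a permutation to all $m$ positions, and sort the groups again. Finally, send the $r$-th entry of group $i$ to position $(r-1)n+i$. The depth is $D_0=O(K)$.

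First use exact gates and inputs in $\{0,1\}$. There are at most $(M+1)^n$ possible vectors after the first sorting. Fix one, with $h$ zeros, and choose the permutation uniformly at random. Let $z_i$ be the number of zeros sent to group $i$. For any set $S$ of groups, Hoeffding's inequality for sampling without replacement gives
$$\mathbb P\Big(\sum_{i\in S}(z_i-h/n)\ge t\Big)\le e^{-2t^2/m}.$$
For $t=m\sqrt{\ln(2M+2)/M}$, the right side is $(2M+2)^{-2n}$. There are at most $(2M+2)^n$ choices of vector and set. Some permutation therefore satisfies $\sum_i(z_i-h/n)_+\le t$ for every input.

A zero of rank at most $h/n$ within its group finishes at a position at most $h$. So at most $t+n\le2^{-K/3}m$ zeros finish beyond $h$, for $K\ge K_0$. The number of ones in the first $h$ positions is the same.

Thresholding commutes with exact gates, so both bounds transfer to real inputs. By Lemma 2.1, imprecise gates change each output by at most $D_0$. This proves the statement and its mirror. □

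### A.2. Proof of Lemma 2.4

First draw all matchings of the epoch independently and uniformly. Fix a set $Z$ of $z\le z_0\le b/4$ players, and any rule for the outcomes that does not look at later rounds.

In each round, reveal one at a time the partners of those members of $Z$ whose partners are still unknown. At each reveal there are at least $b-2z\ge b/2$ equally likely candidates. The conditional probability of finding another member of $Z$ is thus at most $2z/b$. There are at most $zL$ reveals, so for every positive integer $s$,
$$\mathbb P\big(G(Z)\ge s\big)\le\binom{zL}{s}\Big(\frac{2z}b\Big)^s. \tag{6}$$

Given the matchings, the trajectories of the members of $Z$ depend only on their starting positions and their own wins and losses. To cover all outcomes, it therefore suffices to consider $2^{zL}$ rules, one for each prescription of these wins and losses, with conflicting prescriptions resolved in a fixed way. By (6), the probability that the epoch is not sparse is at most
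$$\sum_{1\le z\le z_0}\Big(\frac{em}z\Big)^z4^{zL}\Big(\frac{2z}b\Big)^{2z}
=\sum_{1\le z\le z_0}\Big(\frac{4eP4^Lz}{b}\Big)^z\le\sum_{z\ge1}4^{-z}=\frac13 .$$
Hence sparse epochs exist.

If $s>\max\{11Lz^2/b,\Lambda\}$, the right side of (6) is at most $(2eLz^2/(sb))^s\le2^{-\Lambda}$. Conditioning on sparsity multiplies this probability by at most $3/2$. (An outcome rule defined only for sparse epochs is first extended arbitrarily to all other histories.) □

### A.3. Proof of Corollary 2.8

We use a standard consequence of SST and STI (Falahatgar et al., 2017). For $s,t\ge0$,
$$\varepsilon(u,v)\le s\ \text{ and }\ \varepsilon(v,w)\le t\quad\Longrightarrow\quad\varepsilon(u,w)\le s+t. \tag{7}$$
This is trivial unless $u$ is better than $w$. In that case it follows from STI if $v$ lies between them, and from SST otherwise.

Take the network of Theorem 2.7(b) with failure probability $\delta/(2N)$. Let $A=O(\ell)$ be its error bound and $D=O(\ell\log^2N)$ its depth. Set $\tau=\varepsilon/A$, and decide each gate by a majority of $\lceil\tau^{-2}\ln(2ND/\delta)\rceil$ games. Pair any idle players arbitrarily and ignore their results. The number of rounds is as claimed.

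By Hoeffding's inequality, with probability at least $1-\delta/2$ every vote satisfies $\varepsilon(\text{loser},\text{winner})\le\tau$. It therefore suffices to analyze the coupled process in which any vote violating this condition is reversed.

Form a fixed directed graph on the players, with an arc $v\to w$ whenever $\varepsilon(w,v)\le\tau$. For each player $u$, let $x^u_v$ be the distance from $u$ to $v$ in this graph, or $N+A$ if $v$ is unreachable. Every winner has an arc to its loser, so the process is admissible for each of the $N$ inputs $x^u$. These inputs do not depend on the wiring, and the votes do not depend on later layers.

With probability at least $1-\delta/2$, the error is therefore at most $A$ for all these inputs simultaneously. On this event, if $v$ finishes below $u$, then $x^u_v\le A$. Applying (7) along a shortest path from $u$ to $v$ gives $\varepsilon(v,u)\le A\tau=\varepsilon$. □
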